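\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\newcommand{\eps}{\epsilon}
\newcommand{\ini}{\mathrm{init}}
\newcommand{\fin}{\mathrm{final}}
\newcommand{\Xo}{\mathcal X_{\mathrm{obs}}}
\newcommand{\Xf}{\mathcal X_{\mathrm{free}}}

\title{The Exact Radius Threshold and Worst-Case Convergence Rate of IG-PRM* for Minimum Sensing Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies IG-PRM* and its lossless variant, two roadmap planners of Zinage, Pedram and Tanaka that minimize travel distance plus a positively weighted information cost in Gaussian belief space. The existing analysis gives asymptotic optimality for particular connection radii, with no converse and no rate. We consider a bounded free space in dimension $d\ge2$ with an arbitrary closed obstacle set and distinct start and goal positions. We assume that the initial confidence ellipsoid has positive clearance and that the covariance sampler covers nearly optimal paths (lossless ones, for the lossless variant). We prove that, with $n$ samples and radius $r_n$, either planner is asymptotically optimal if and only if $nr_n^{d(d+3)/2}\to\infty$. In that case the excess cost of the shortest roadmap path is almost surely
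\[
O\Big(\big(nr_n^{d(d+3)/2}\big)^{-2/(d^2+2d-1)}+n^{-1/(d^2+2d-1)}\Big).
\]
For nonsingular motion noise, one straight corridor attains this order for all such radius sequences. In the plane, the worst-case excess cost is therefore of order $(\log n)^{-2/7}$ at the radius originally proposed for IG-PRM*. It is of order $n^{-1/7}$ at radius $n^{-1/10}$, and no radius does better.
\end{abstract}

\section{Introduction}
A robot with noisy actuators has to spend power and computation on knowing where it is. How much it spends depends on its route, since a narrow passage calls for better localization than an open area. Minimum sensing navigation \citep{pedram} expresses this trade-off as a shortest path problem over the means and covariances of Gaussian beliefs. A path is charged for the distance it travels and for the information it acquires.

\citet{zinage} proposed the Information Geometric PRM* (IG-PRM*) for this problem. It samples $n$ beliefs and tries to join those whose means are within a distance $r_n$. Their main result is asymptotic optimality when $r_n$ is a sufficiently large multiple of $(\log n/n)^{2/(d(d+3))}$. Their Lossless IG-PRM* keeps only edges that discard no information, and for this planner they use a much larger radius, of order $(\log n/n)^{1/(d(2d+8))}$. These results leave open how small the radius may be, how good the solution is after $n$ samples, and which radius gives the fastest convergence.

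We answer the three questions for both planners, for $d\ge2$ and under the conditions on initial clearance and sampling range in Assumption~\ref{as}. The two planners have the same threshold radius and, for nonsingular noise, the same worst-case rate. No smoothness or convexity of the obstacles is needed.

\section{Related work}
\subsection{Belief space motion planning}
Roadmaps and trees of Gaussian beliefs were developed by \citet{prentice}, \citet{bry} and \citet{ho}, and more recently by \citet{blt}. These planners work with a given sensor model and with other objectives. \citet{rose} observe that roadmaps which sample means and covariances jointly can require very many nodes. Our lower bounds quantify this effect for the information cost. That cost, its triangle inequality and the lossless refinement of a chain are due to \citet{pedram}. \citet{smooth} improve a sampled plan by local optimization.

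The closest work is \citet{zinage}. We borrow their idea of gaining clearance by shrinking covariances, but our proofs use none of their results.

\subsection{Connection radii and convergence rates}
For Euclidean length, \citet{karaman} proved asymptotic optimality of PRM* at radius of order $(\log n/n)^{1/d}$ by covering a path with regions that all receive samples. \citet{solovey} obtained a constant-factor approximation at radius of order $n^{-1/d}$. \citet{janson} showed that $nr_n^d\to\infty$ suffices for deterministic low-dispersion samples, and gave rates relative to paths of prescribed clearance. \citet{davis} proved convergence for elliptic Finsler-type costs on convex domains. These results do not cover the present cost, which vanishes in an open cone of covariance directions, nor the lossless constraint on edges.

Three probabilistic ideas used below are classical. Greedy selection in thin strips is used for distances in random geometric graphs \citep{diaz}. Our count of empty regions is a Peierls-type argument. Our lower bounds use a first moment count of the kind used for longest chains among random points \citep{bw}.

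\subsection{Technical contributions}
In the setting of Sections~\ref{s:pre}--\ref{s:alg}, and under Assumption~\ref{as}, we prove the following for both planners.
\begin{enumerate}
\item A finite-sample bound on the excess cost, which holds among arbitrary closed obstacles and has no logarithmic factor (Theorem~\ref{t:rate}).
\item A necessary and sufficient condition on the radius for asymptotic optimality. The condition is necessary on every instance (Theorem~\ref{t:iff}).
\item For nonsingular noise, a single instance on which the bound is attained up to a constant factor for all radii (Theorem~\ref{t:sharp}).
\end{enumerate}

\subsection{Outline of the paper}
Sections~\ref{s:pre} and~\ref{s:prob} set up the model. Section~\ref{s:alg} describes the planners and states the theorems. Section~\ref{s:up} proves the upper bound, Section~\ref{s:low} proves the lower bounds, and Section~\ref{s:con} concludes. Lemmas~\ref{l:J}--\ref{l:repair} are proved in the appendices.

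\subsection{Notation and convention}
The symmetric and the positive definite $d\times d$ matrices are $\mathbb S^d$ and $\mathbb S^d_+$, ordered by the Loewner order $\preceq$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\ld P=\log\det P$, and $t^+=\max\{t,0\}$. Volume on $\mathbb S^d$ is Lebesgue measure in the upper triangular entries. Throughout, $d\ge2$ and
\[
D=d+\frac{d(d+1)}2=\frac{d(d+3)}2,\qquad
\kappa=\frac{d-1}2+\frac{d(d+1)}2=\frac{d^2+2d-1}2 .
\]
Thus $D$ is the dimension of the belief space, $D-\kappa=(d+1)/2$, and $D\le2\kappa$.

\section{Preliminaries}\label{s:pre}
The model is that of \citet{pedram} and \citet{zinage}.

\subsection{Gaussian belief space}
A belief is a pair $b=(x,P)\in\mathbb R^d\times\mathbb S^d_+$. Fix a noise matrix $W\succeq0$ and a weight $\alpha>0$. Travelling a distance $\ell$ without sensing adds $\ell W$ to the covariance. The transition from $b$ to $b'=(x',P')$ has length $\ell=\|x'-x\|$ and cost
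\[
\mathcal D(b,b')=\ell+\frac\alpha2J(P+\ell W,P'),\qquad
J(A,B)=\min\{\ld A-\ld Q:\ 0\prec Q\preceq A,\ Q\preceq B\}.
\]
The second term of $\mathcal D$ is the information cost. Write $B^{-1/2}AB^{-1/2}=V\diag(\sigma_i)V^\top$ with $V$ orthogonal. By \citet[Lemma~1]{pedram}, the minimum is attained at
\[
A\wedge B:=B^{1/2}V\diag(\min\{\sigma_i,1\})V^\top B^{1/2},
\qquad\text{so}\qquad J(A,B)=\sum_i(\log\sigma_i)^+ .
\]
If $B\preceq A$, then $A\wedge B=B$ and $J(A,B)=\ld A-\ld B$.

\begin{lemma}\label{l:J}
\begin{enumerate}
\item[(a)] $J(A,B)$ is nondecreasing in $A$ and nonincreasing in $B$. Moreover, $A\preceq e^{J(A,B)}B$ and $(A\wedge B)^{-1}\preceq A^{-1}+B^{-1}$.
\item[(b)] $J(A,B')\le J(A,B)+J(B,B')$.
\item[(c)] For $\tau_1,\dots,\tau_K\ge0$, we have $J(P_0+\sum_k\tau_kW,P_K)\le\sum_kJ(P_{k-1}+\tau_kW,P_k)$.
\end{enumerate}
\end{lemma}
In particular, merging consecutive transitions into one increases neither the length nor the information cost.

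\subsection{Chains and paths}
Fix $\chi^2>0$ and a closed set $\Xo\subset\mathbb R^d$ whose complement $\Xf$ is bounded. The exterior of the workspace thus counts as an obstacle. The \emph{violation} of a belief is
\[
\nu(x,P)=\sup_{o\in\Xo}\big(\chi^2-(x-o)^\top P^{-1}(x-o)\big)^+ .
\]
The transition from $b$ to $b'$ \emph{sweeps} the segment from $(x,P)$ to $(x',P+\ell W)$. Its violation is the largest value of $\nu$ on that segment. It is \emph{lossless} if $P'\preceq P+\ell W$. A \emph{chain} $\Gamma$ is a finite sequence of consecutive transitions. Its cost $c(\Gamma)$ is the sum of their costs, and $\nu(\Gamma)$ is the largest of their violations. Beliefs, transitions and chains of violation zero are \emph{collision-free}.

A \emph{path} is a map $\gamma(t)=(x(t),P(t))$, $t\in[0,1]$, with $x$ continuous and rectifiable. The covariance may jump. The path is collision-free if every $\gamma(t)$ is. We call it lossless if $P(t)\preceq P(s)+\ell(s,t)W$ for $0\le s<t<1$, where $\ell(s,t)$ is the length of $x|_{[s,t]}$.

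\section{Problem Formulation}\label{s:prob}
\subsection{Path length}
The cost $c(\gamma)$ is the supremum of $\sum_k\mathcal D(\gamma(t_{k-1}),\gamma(t_k))$ over partitions of $[0,1]$. A chain defines a path that runs along each swept segment and jumps to the next vertex on arrival. By Lemma~\ref{l:J}, this path has the same cost as the chain. For any path and any partition,
\begin{equation}\label{e:arc}
\sum_k\Big(\tau_k+\frac\alpha2J\big(P(t_{k-1})+\tau_kW,P(t_k)\big)\Big)\le c(\gamma),
\qquad \tau_k=\ell(t_{k-1},t_k).
\end{equation}
To see this, subdivide each interval, apply Lemma~\ref{l:J}(c) to the inscribed polygon, and let its length tend to $\tau_k$.

\subsection{Problem statement}
Let $b_\ini=(x_\ini,P_\ini)$ and $b_\fin=(x_\fin,P_\fin)$ be given, with $x_\ini\ne x_\fin$. A path is \emph{feasible} if it is collision-free and leads from $b_\ini$ to $b_\fin$. Let $c^\star$ be the infimum of the costs of feasible paths. We suppose throughout that $c^\star<\infty$. The covariance sampler has two parameters $\rho,R>0$.

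\begin{assumption}\label{as}
(i) $\min_{o\in\Xo}(x_\ini-o)^\top P_\ini^{-1}(x_\ini-o)>\chi^2$.

(ii) There are feasible paths of cost arbitrarily close to $c^\star$ with $P(t)\succeq4\rho I$ and $\Tr P(t)\le R$ for all $t$. In statements about Lossless IG-PRM*, these paths are also required to be lossless.
\end{assumption}

The bounds in (ii) are those that the proof of \citet{zinage} uses along the optimal path. Remark~\ref{r:as} discusses both conditions.

The letter $C$ denotes positive constants that may change from line to line. They depend only on $d,\alpha,\chi^2,W,\rho,R,b_\ini,b_\fin,c^\star,\vol(\Xf)$ and the margin in (i). They have no other dependence on the obstacles.

\subsection{Cost of nearly collision-free chains}
Given covariances $P_0,\dots,P_K$ and numbers $\tau_1,\dots,\tau_K\ge0$, put
\begin{equation}\label{e:SF}
\hat P_k=P_{k-1}+\tau_kW,\qquad Q_k=\hat P_k\wedge P_k,\qquad S_k=\hat P_k-Q_k\succeq0,\qquad F_k=P_k-Q_k\succeq0 .
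\end{equation}
Here $S_k$ is the covariance removed by sensing and $F_k$ is the covariance added by forgetting. For a chain, we take $\tau_k$ to be the length of the $k$th transition.

\begin{lemma}\label{l:range}
Suppose $P_0=P_\ini$, $P_K=P_\fin$ and $\sum_k(\tau_k+\frac\alpha2J(\hat P_k,P_k))\le\bar c$. Then
\[
e^{-2\bar c/\alpha}P_\ini\preceq P_k\preceq e^{2\bar c/\alpha}P_\fin\quad\text{for all }k .
\]
If $\bar c\le c^\star+1$, then also $\sum_k(\Tr S_k+\Tr F_k)\le C$.
\end{lemma}

Consequently, all estimates below take place in a fixed compact convex set
\[
\mathcal K=\{(x,P):\ \|x-x_\ini\|\le c^\star+2,\ \underline pI\preceq P\preceq\bar pI\},
\]
where $\underline p>0$ is a sufficiently small constant and $\bar p$ a sufficiently large one.

\begin{lemma}\label{l:nu}
The function $\nu$ is nondecreasing in $P$. On $\mathcal K$ it has the following properties.
\begin{enumerate}
\item[(a)] It is $C$-Lipschitz.
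\item[(b)] On the segment joining $(x,P)$ and $(x',P')$, it exceeds the larger of its two end values by at most $C(\|x-x'\|^2+\|P-P'\|^2)$.
\item[(c)] If $\nu(x,P)\le\eta$ and $\eta$ is below a small constant, then $\nu(x,P-C\eta I)=0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:repair}
Every chain $\Gamma$ from $b_\ini$ to $b_\fin$ satisfies $c(\Gamma)\ge c^\star-C\nu(\Gamma)$. Moreover, $c^\star$ is the infimum of the costs of collision-free chains from $b_\ini$ to $b_\fin$.
\end{lemma}

Lemmas~\ref{l:range}--\ref{l:repair} do not use Assumption~\ref{as}.

\begin{remark}\label{r:as}
Condition (ii), including losslessness, always holds when $\rho$ is small enough and $R$ is large enough. Indeed, take a nearly optimal collision-free chain and replace $P_k$ by $(P_{k-1}+\tau_kW)\wedge P_k$ successively for $k=1,\dots,K-1$. This lossless refinement only lowers covariances, and by Lemma~\ref{l:J}(a) it does not raise the cost. Lemma~\ref{l:range} then bounds the covariances.

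Condition (i) cannot be dropped. If $W\succ0$ and the initial ellipsoid touches both walls of a straight corridor, no transition of positive length from $b_\ini$ is collision-free.
\end{remark}

\section{IG-PRM* Algorithm and Main Results}\label{s:alg}
\subsection{The two planners}
Let $\mu$ be the uniform distribution on $\Xf\times\{P\in\mathbb S^d_+:\rho d<\Tr P\le R\}$. Given $n$ and a radius $r\in(0,\infty]$, IG-PRM* proceeds as follows.
\begin{enumerate}
\item The vertices are $b_\ini$, $b_\fin$ and $n$ independent samples from $\mu$.
\item Every collision-free transition of length at most $r$ between two vertices becomes a directed edge with weight $\mathcal D$.
\item A cheapest chain from $b_\ini$ to $b_\fin$ in this graph is returned.
\end{enumerate}
Lossless IG-PRM* also requires each edge to be lossless, except for edges into $b_\fin$. The goal is thus reached with covariance at most $P_\fin$. \citet{zinage} likewise attach the goal without a lossless test. Their search routine attaches the two query beliefs to an unspecified number of nearest vertices. We fix this choice by using the radius $r$ for them as well.

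Let $Y_n$ be the cost of the returned chain, with $Y_n=\infty$ if there is none. Always $Y_n\ge c^\star$. A planner with deterministic radii $r_n$ is \emph{asymptotically optimal} if $Y_n\to c^\star$ almost surely. It will not matter whether samples are reused as $n$ grows.

\subsection{Main results}
Define
\[
\eps_n(r)=\max\big\{(nr^D)^{-1/\kappa},\ n^{-1/(2\kappa)}\big\}.
\]
Each theorem applies to both planners, with the standing conditions $d\ge2$, $\alpha>0$, $\Xf$ bounded and $x_\ini\ne x_\fin$.

\begin{theorem}[Convergence rate]\label{t:rate}
Under Assumption~\ref{as} there are constants $C,\bar\eps>0$ such that, whenever $\eps_n(r)\le\bar\eps$,
\[
\mathbb P\big(Y_n\le c^\star+C\eps_n(r)\big)\ge1-\exp\big(-n^{1/(2D)}\big).
\]
\end{theorem}

\begin{theorem}[Exact threshold]\label{t:iff}
On every instance satisfying Assumption~\ref{as}, the planner is asymptotically optimal if and only if $nr_n^D\to\infty$.
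\end{theorem}

\begin{theorem}[Sharpness]\label{t:sharp}
Let $d\ge2$, $\alpha,\chi^2,\rho>0$, $R>4\rho d$ and $W\succ0$. There are an instance satisfying Assumption~\ref{as}, in which $\Xf$ is a box, and a constant $C$ with the following property. For every sequence $r_n\in(0,\infty]$, almost surely
\[
Y_n\ge c^\star+C^{-1}\min\{1,\eps_n(r_n)\}\qquad\text{for all large }n.
\]
\end{theorem}

For $W\succ0$, the IG-PRM* radius of \citet{zinage} therefore has worst-case excess cost of exact order $(\log n)^{-1/\kappa}$. The best possible order is $n^{-1/(2\kappa)}$, and the smallest radius that achieves it has order $n^{-1/(2D)}$.

Taking $r_n=\infty$ shows that no other connection rule on the same vertices beats $n^{-1/(2\kappa)}$. The lower bounds concern chains through the samples. They do not apply after post-processing that moves the vertices, such as smoothing or lossless refinement.

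\section{Convergence Rate of IG-PRM* and Lossless IG-PRM*}\label{s:up}
\subsection{Outline of the proof}
We cut a nearly optimal path into pieces. A piece ends when it has become long or when it has accumulated enough sensing. Near the end of each piece we place a region of beliefs. After a long piece the region is large because the step is long. After a sensing piece it is large because part of the sensing can be postponed to the next step. Both kinds of region receive a large constant number of samples on average, or more.

Some regions are nevertheless empty. When this happens we lower the covariance slightly and try again. We never raise it back, so losslessness is preserved. A counting argument bounds the total amount of lowering. The geometric regularity needed along the way all comes from Lemma~\ref{l:repair}: a path that lacked it could be shortened at a small violation.

Put $h=\min\{r,n^{-1/(2D)}\}$, so that $\eps_n(r)=(nh^D)^{-1/\kappa}$. Let $\eps=\Lambda\eps_n(r)$, where $\Lambda\ge1$ is fixed at the end of the proof. Until then no constant depends on $\Lambda$, and we assume that $\eps$ is below a small constant. Since $nh^{2D}\le1$ and $D\le2\kappa$,
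\begin{equation}\label{e:scale}
nh^D\eps^\kappa=\Lambda^\kappa,\qquad h^D\le\eps^\kappa,\qquad h^2\le\eps .
\end{equation}

\subsection{Construction of the reference chain}
Take $\gamma$ as in Assumption~\ref{as}(ii) with $c(\gamma)\le c^\star+\min\{h,\eps\}$. Its travel length $L$ lies between $\|x_\fin-x_\ini\|$ and $c^\star+1$. Choose an integer $N$ such that $\tau=L/N$ satisfies
\[
\tfrac18\min\{h,\eps\}\le\tau\le\tfrac14\min\{h,\eps\}.
\]
Let $M=\lfloor h/(4\tau)\rfloor$, so that $h/8\le M\tau\le h/4$. Choose $0=s_0<\dots<s_N=1$ with $\ell(s_{i-1},s_i)=\tau$, and write $b^i=(x^i,P^i)=\gamma(s_i)$.

Set $i_0=0$. Given $i_{k-1}<N$, let $i_k$ be the first $i>i_{k-1}$ such that
\[
i=N,\quad\text{or}\quad i-i_{k-1}=M,\quad\text{or}\quad
\|A-A\wedge P^i\|>\eps\ \text{ for } A=P^{i_{k-1}}+(i-i_{k-1})\tau W .
\]
The process ends with $i_K=N$, and $K\ge2$ because $h<L$. Put $(x_k,P_k)=b^{i_k}$ and $\tau_k=(i_k-i_{k-1})\tau\le h/4$. Define $\hat P_k,Q_k,S_k,F_k$ by \eqref{e:SF}, and set $Q_0=P_0$ and $F_0=0$. By \eqref{e:arc} and Lemmas~\ref{l:J}(a) and~\ref{l:range},
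\begin{equation}\label{e:ref}
L+\frac\alpha2\sum_k(\ld\hat P_k-\ld Q_k)\le c^\star+\eps,\qquad
Q_k\succeq2\rho I,\qquad \sum_k(\|S_k\|+\|F_k\|)\le C .
\end{equation}
If $\gamma$ is lossless, then $F_k=0$ for $k<K$. Write $x_k-x_{k-1}=(\tau_k-\Delta_k)e_k$, where $e_k$ is a unit vector and $0\le\Delta_k\le\tau_k$. Set $e_0=e_1$.

\begin{lemma}\label{l:ref}
\begin{enumerate}
\item[(a)] $(j-i)\tau\le C(\|x^j-x^i\|+\tau)$ for $0\le i<j\le N$.
\item[(b)] $\nu\le C\eps$ on the segment $\Sigma_k$ from $(x_{k-1},P_{k-1})$ to $(x_k,\hat P_k)$.
\item[(c)] $\sum_k\Delta_k\le C\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\zeta=\|x^j-x^i\|$ and consider the chain $b^0,\dots,b^i,b^j,\dots,b^N$. Each transition starts at a collision-free belief and has length at most $\tau+\zeta$. By Lemma~\ref{l:nu}(a), the violation is at most $C(\tau+\zeta)$. By \eqref{e:arc}, the cost is at most $c(\gamma)-(j-i)\tau+\zeta$. Now use $c(\gamma)\le c^\star+8\tau$ and Lemma~\ref{l:repair}.

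(b) Let $i=i_k-1$. Either $i=i_{k-1}$, or the process did not stop at $i$. In both cases $\hat P_k-\tau W\preceq P^i+\eps I$. Since $b^i$ is collision-free and $\|x_k-x^i\|\le\tau\le\eps$, Lemma~\ref{l:nu} gives $\nu(x_k,\hat P_k)\le C\eps$. The other end of $\Sigma_k$ is collision-free. Apply Lemma~\ref{l:nu}(b) and $h^2\le\eps$.

(c) The $k$th transition of the chain $(x_k,P_k)_{0\le k\le K}$ sweeps the same means as $\Sigma_k$, with covariances that are no larger. So the chain has violation at most $C\eps$. By \eqref{e:ref}, its cost is at most $c^\star+\eps-\sum_k\Delta_k$. Apply Lemma~\ref{l:repair}.
\end{proof}

Each index $1\le k<K$ has one of two types, which determines a width $w_k$ and a matrix $T_k$.
\begin{itemize}
\item The index is \emph{sensing} if $\|S_k\|>\eps$. Then $w_k=\tau$ and $T_k=\eps v_kv_k^\top$, where $v_k$ is a unit eigenvector for the largest eigenvalue of $S_k$.
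\item Otherwise the index is \emph{coasting}. Then $w_k=\tau_k=M\tau$ and $T_k=0$.
\end{itemize}
In both cases $\tau\le w_k\le\tau_k$ and $T_k\preceq S_k$. Set $w_0=w_K=0$. Sensing indices have $w_k\le\eps$ and coasting indices have $\|S_k\|\le\eps$, so
\begin{equation}\label{e:wS}
\sum_kw_k\|S_k\|\le C\eps .
\end{equation}

\subsection{Perturbation of the reference chain}
A \emph{placement} is a choice, for $0\le k\le K$, of a number $a_k\in[w_k/3,2w_k/3]$ and a vector $y_k\perp e_k$ with $\|y_k\|\le\sqrt\eps\,w_k$. It defines
\[
\tilde x_k=x_k-a_ke_k+y_k,\quad \bar P_k=Q_k-a_kW,\quad
\tilde\ell_k=\|\tilde x_k-\tilde x_{k-1}\|,\quad \lambda_k=a_{k-1}+\tau_k-a_k .
\]
We have $\|\tilde x_k-x_k\|\le w_k$, and hence $\tilde\ell_k\le h\le r$. Also $\sum_k\lambda_k=L$, and
\begin{equation}\label{e:id}
\bar P_{k-1}+F_{k-1}+\lambda_kW=\hat P_k-a_kW=\bar P_k+S_k\qquad(1\le k\le K).
\end{equation}

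\begin{lemma}\label{l:pert}
Let a placement satisfy $\sum_k(\tilde\ell_k-\lambda_k)^+\le C_1\eps$. The following hold for small $\eps$, with constants that may depend on $C_1$.
\begin{enumerate}
\item[(a)] A transition from $(\tilde x_{k-1},\bar P_{k-1})$ to a belief with mean $\tilde x_k$ has violation at most $C\eps$.
\item[(b)] Let $E_0=0$. For $1\le k<K$, let $-C_1\eps I\preceq E_k\preceq0$ and $E_k\preceq E_{k-1}+S_k$. Then the chain from $b_\ini$ to $b_\fin$ through the beliefs $(\tilde x_k,\bar P_k+E_k)$, $1\le k<K$, costs at most
$c^\star+\sum_k(\tilde\ell_k-\lambda_k)+C\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The segment $\Sigma_k$ contains the belief with mean $x_k-(a_k/\tau_k)(x_k-x_{k-1})$ and covariance $\hat P_k-a_kW$. That mean is within $\Delta_k+\sqrt\eps\,w_k\le C\eps$ of $\tilde x_k$. Hence $\nu(\tilde x_k,\hat P_k-a_kW)\le C\eps$ for $1\le k\le K$. By \eqref{e:id},
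\[
\bar P_k\preceq\hat P_k-a_kW,\qquad \bar P_{k-1}+\tilde\ell_kW\preceq\hat P_k-a_kW+C\eps I .
\]
Also $(\tilde x_0,\bar P_0)=b_\ini$. So both ends of each swept segment have violation at most $C\eps$. Lemma~\ref{l:nu}(b) and $\tilde\ell_k^2\le\eps$ give the claim.

(b) Put $E_K=E_{K-1}$, and note that $P_\fin\succeq\bar P_K+E_K$. By Lemma~\ref{l:J}(b), using $\lambda_k$ instead of $\tilde\ell_k$ in the $k$th value of $J$ lowers it by at most $C(\tilde\ell_k-\lambda_k)^+$. By \eqref{e:id} and Lemma~\ref{l:J}(a), the resulting value is at most
\[
J(\bar P_k+S_k+E_{k-1},\bar P_k+E_k)=\ld(\bar P_k+S_k+E_{k-1})-\ld(\bar P_k+E_k).
\]
The equality uses $E_k\preceq E_{k-1}+S_k$. By \eqref{e:id}, these bounds sum to
\begin{equation}\label{e:tel}
\sum_{k=1}^K\Big(\ld(\bar P_{k-1}+E_{k-1}+F_{k-1}+\lambda_kW)-\ld(\bar P_{k-1}+E_{k-1})\Big)+\ld\bar P_0-\ld(\bar P_K+E_K).
\end{equation}
The Hessian of $\ld$ is bounded on the covariances of $\mathcal K$, so there
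\begin{equation}\label{e:mix}
|\ld(P+H+E)-\ld(P+E)-\ld(P+H)+\ld P|\le C\|H\|\,\|E\| .
\end{equation}
Deleting all the $E_k$ from \eqref{e:tel} therefore changes it by at most $C\eps(1+\sum_k(\|F_{k-1}\|+\lambda_k))\le C\eps$. What remains equals
\[
\sum_k\big(\ld(Q_k+S_k-a_kW)-\ld(Q_k-a_kW)\big).
\]
By \eqref{e:mix} and \eqref{e:wS}, this is at most $\sum_k(\ld\hat P_k-\ld Q_k)+C\eps$. By \eqref{e:ref}, the information cost of the chain is at most $c^\star-L+C\eps$. It remains to add the travel cost $\sum_k\tilde\ell_k$.
\end{proof}

The reference chain may have corners. The next lemma shows that they have little effect on lengths.

\begin{lemma}\label{l:len}
There are numbers $\delta_k\ge0$ with $\sum_k\delta_k\le C\eps$ such that $|\tilde\ell_k-\lambda_k|\le\delta_k$ for every placement and every $k$.
\end{lemma}
\begin{proof}
Put $\theta_k=\|e_k-e_{k-1}\|$ and $g_k=\theta_k^2\min\{w_{k-1},\tau_k\}$. For a fixed $k$, write $a=a_{k-1}$ and $a'=\tau_k-a_k\in[\tau_k/3,\tau_k]$. Then $\lambda_k=a+a'$ and
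\[
g_k/6\le aa'\theta_k^2/\lambda_k\le g_k,\qquad \|y_{k-1}\|\le3\sqrt\eps\,a,\qquad\|y_k\|\le3\sqrt\eps\,a' .
\]
We have $\tilde x_k-\tilde x_{k-1}=v-\Delta_ke_k$ with $v=ae_{k-1}+a'e_k+y_k-y_{k-1}$, and
\begin{equation}\label{e:v}
\|v\|^2-\lambda_k^2=-aa'\theta_k^2+2a\,e_{k-1}^\top y_k-2a'e_k^\top y_{k-1}+\|y_k-y_{k-1}\|^2 .
\end{equation}
By orthogonality, $|e_{k-1}^\top y_k|\le\theta_k\|y_k\|$ and $|e_k^\top y_{k-1}|\le\theta_k\|y_{k-1}\|$. So \eqref{e:v} is at most $aa'\theta_k^2+12aa'\theta_k\sqrt\eps+9\eps\lambda_k^2$ in absolute value. Dividing by $\|v\|+\lambda_k\ge\lambda_k$ gives
\[
|\tilde\ell_k-\lambda_k|\le\delta_k:=\Delta_k+Cg_k+C\eps(w_{k-1}+\tau_k).
\]

By Lemma~\ref{l:ref}(c), it remains to show $\sum_kg_k\le C\eps$. Use the placement $a_k=w_k/2$, $y_k=0$. For it, \eqref{e:v} gives $\tilde\ell_k\le\lambda_k-g_k/12+\Delta_k$, so Lemma~\ref{l:pert} applies with all $E_k=0$. The resulting chain has violation at most $C\eps$ and cost at most $c^\star-\sum_kg_k/12+C\eps$. Lemma~\ref{l:repair} completes the proof.
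\end{proof}

\subsection{Construction of the regions $\mathcal R_{k,j}$}
Lemma~\ref{l:pert} now applies to all placements. By Lemmas~\ref{l:pert}(a) and~\ref{l:nu}(c), there is a constant $C_0$ such that the transitions in Lemma~\ref{l:pert}(a) become collision-free when $C_0\eps I$ is subtracted from their initial covariance. Put $u_0=(C_0+2)\eps$, and fix a constant $U$ with
\begin{equation}\label{e:U}
u_0+\sum_k(\|W\|\delta_k+2\eps w_k)+2\eps\le U\eps .
\end{equation}
For $1\le k<K$ and an integer $j$, call $u=j\eps w_k$ the \emph{level} of $(k,j)$. For levels in $[u_0,U\eps]$, define
\begin{multline*}
\mathcal R_{k,j}=\big\{(x_k-ae_k+y,\ Q_k-aW-uI+Z):\ w_k/3\le a\le2w_k/3,\\
y\perp e_k,\ \|y\|\le\sqrt\eps\,w_k,\ 0\prec Z\prec T_k+\eps w_kI\big\}.
\end{multline*}
Here $Z\preceq2\eps I$, so $-U\eps I\preceq Z-uI\preceq-C_0\eps I$.

\begin{lemma}\label{l:chain}
For $1\le k<K$, let $\tilde b_k$ lie in a region $\mathcal R_{k,j}$ of level $u_k$, where
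\begin{equation}\label{e:lev}
u_k\ge u_{k-1}+\|W\|\delta_k+\eps w_k .
\end{equation}
Then the chain $b_\ini,\tilde b_1,\dots,\tilde b_{K-1},b_\fin$ is collision-free, has transitions of length at most $r$, and costs at most $c^\star+C\eps$. If $\gamma$ is lossless, so is every transition except possibly the last.
\end{lemma}
\begin{proof}
The means determine a placement, and the covariances are $\bar P_k+E_k$ with $E_k=Z_k-u_kI$. The first transition has length at most $h\le\sqrt\eps$, so it is collision-free by Assumption~\ref{as}(i). The others are collision-free by the choice of $C_0$. Set $E_0=0$. From $E_{k-1}\succeq-u_{k-1}I$, $Z_k\preceq S_k+\eps w_kI$ and \eqref{e:lev}, we get
\[
E_{k-1}+S_k-E_k\succeq\|W\|\delta_kI\qquad(1\le k<K).
\]
Lemmas~\ref{l:pert}(b) and~\ref{l:len} give the cost bound. If $\gamma$ is lossless and $k<K$, then $F_{k-1}=0$, and \eqref{e:id} yields
\[
(\bar P_{k-1}+E_{k-1}+\tilde\ell_kW)-(\bar P_k+E_k)=E_{k-1}+S_k-E_k+(\tilde\ell_k-\lambda_k)W\succeq0 .\qedhere
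\]
\end{proof}

\begin{lemma}\label{l:vol}
Every region satisfies $n\mu(\mathcal R_{k,j})\ge\Lambda^\kappa/C$. No belief belongs to more than $C$ regions of the same type.
\end{lemma}
\begin{proof}
The open ball of radius $\sqrt{4\rho\chi^2}$ about $x_k$ lies in $\Xf$, and it contains the means of the region. For small $\eps$, the covariances satisfy $\rho I\prec P\preceq P_k$ by \eqref{e:ref}. So the region lies in the sampling domain.

For invertible $G$, the map $Z\mapsto GZG^\top$ on $\mathbb S^d$ multiplies volumes by $|\det G|^{d+1}$. Hence $\{0\prec Z\prec B\}$ has volume $(\det B)^{(d+1)/2}\vol\{0\prec Z\prec I\}$. With $w=w_k$, the volume of $\mathcal R_{k,j}$ is therefore a constant multiple of
\[
w(\sqrt\eps\,w)^{d-1}\det(T_k+\eps wI)^{(d+1)/2}=
\begin{cases}
w^D\eps^\kappa,&k\text{ coasting},\\
w^D\eps^\kappa(1+1/w)^{(d+1)/2}\ge w^\kappa\eps^\kappa,&k\text{ sensing}.
\end{cases}
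\]
In the first case $w\ge h/8$. In the second, $(8w)^\kappa\ge\min\{h^\kappa,\eps^\kappa\}\ge h^D$ by \eqref{e:scale}. In both cases the volume is at least $h^D\eps^\kappa/C$, and the first claim follows from \eqref{e:scale}.

Regions with the same $k$ are disjoint. Indeed, since $d\ge2$, there is a unit vector $v$ with $T_kv=0$. The mean determines $a$, and on $\mathcal R_{k,j}$ the number $v^\top(Q_k-aW-P)v$ lies strictly between $(j-1)\eps w$ and $j\eps w$.

Suppose that regions of the same type with indices $k<k'$ meet. Then $\|x_k-x_{k'}\|\le2w$, so $\tau_{k+1}+\dots+\tau_{k'}\le Cw$ by Lemma~\ref{l:ref}(a). Every index of this type in $(k,k']$ contributes at least $w$ to that sum. There are thus at most $C$ such indices.
\end{proof}

\subsection{Probability of finding a chain}
\begin{proof}[Proof of Theorem~\ref{t:rate}]
For $k=1,\dots,K-1$ in turn, take the least $j$ whose level satisfies \eqref{e:lev}. Inspect $\mathcal R_{k,j},\mathcal R_{k,j+1},\dots$ until a region containing a sample is found. Let $\tilde b_k$ be such a sample, and let $u_k$ be the level of that region. Abort as soon as $\lceil1/w\rceil$ empty regions of one type have been seen in total, where $w$ is the width of that type.

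Stage $k$ raises the level by at most $\|W\|\delta_k+2\eps w_k$, plus $\eps w_k$ for each empty region. Before an abort, the empty regions of each type contribute less than $\eps$. By \eqref{e:U}, all inspected levels therefore lie in $[u_0,U\eps]$. If there is no abort, Lemma~\ref{l:chain} gives $Y_n\le c^\star+C\eps$ for either planner.

Fix a type, with width $w$, and put $m=\lceil1/w\rceil$. An abort caused by this type produces a list of $m$ empty regions $\mathcal R_{k,j}$ of the type. Along the list, $k$ is nondecreasing and $j$ is strictly increasing. The values of $j$ form a subset of $\{1,\dots,\lfloor U/w\rfloor\}$. The values of $k$ form a multiset of size $m$ drawn from at most $L/w$ indices. The subset and the multiset determine the list, so there are at most $2^{U/w}2^{L/w+m}\le e^{Cm}$ possible lists.

The regions are deterministic. By Lemma~\ref{l:vol}, the union of any fixed list has $\mu$-measure at least $m\Lambda^\kappa/(Cn)$. It contains no sample with probability at most $\exp(-m\Lambda^\kappa/C)$. Now fix $\Lambda$ so large that $e^{Cm}\exp(-m\Lambda^\kappa/C)\le e^{-m}$. Since $w\le h/4$, the probability of an abort is at most
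\[
2e^{-4/h}\le e^{-1/h}\le\exp\big(-n^{1/(2D)}\big).
\]
Finally, choose $\bar\eps$ so that $\eps\le\Lambda\bar\eps$ is as small as the argument requires.
\end{proof}

\section{Lower Bounds}\label{s:low}
The lossless roadmap is a subgraph of the IG-PRM* roadmap, so it suffices to prove lower bounds for IG-PRM*. We may assume that the returned chain has no repeated vertex.

\subsection{Counting chains of samples}
For a transition from $(x,P)$ to $(x',P')$, put $\xi=x'-x$ and $H=P+\|\xi\|W-P'$. In the notation of \eqref{e:SF}, $H_k=S_k-F_k$. Fix an orthonormal basis of $\mathbb R^d$. Let $z^1,\dots,z^D$ be the coordinates of $\xi$ and the upper triangular entries of $H$ in this basis.

\begin{lemma}\label{l:count}
Let $K\ge1$ and $\beta_1,\dots,\beta_D>0$. The probability that some $K+1$ distinct samples form a chain with $\sum_{k=1}^K|z^i_k|\le\beta_i$ for every $i$ is at most
\[
n\big(CnK^{-D}\beta_1\cdots\beta_D\big)^K .
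\]
\end{lemma}
\begin{proof}
There are at most $n^{K+1}$ ordered choices of samples. Given one vertex, the map from the next vertex to $(z^1,\dots,z^D)$ preserves volume. Since $\mu$ has bounded density, the $KD$ numbers $z_k^i$ have joint density at most $C^K$. The $\ell^1$ ball of radius $\beta$ in $\mathbb R^K$ has volume $(2\beta)^K/K!\le(2e\beta/K)^K$. A union bound finishes the proof.
\end{proof}

Let $\xi^\perp$ be the component of $\xi$ orthogonal to a unit vector $v$. Then $\|\xi^\perp\|^2\le2\|\xi\|(\|\xi\|-v^\top\xi)$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:perp}
\sum_k\|\xi_k^\perp\|\le\Big(2\sum_k\|\xi_k\|\Big)^{1/2}\Big(\sum_k\|\xi_k\|-v^\top\sum_k\xi_k\Big)^{1/2}.
\end{equation}

\subsection{The radius threshold}
\begin{proof}[Proof of Theorem~\ref{t:iff}]
If $nr_n^D\to\infty$, then $\eps_n(r_n)\to0$. Theorem~\ref{t:rate} and the Borel--Cantelli lemma give asymptotic optimality.

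Otherwise there is $\Lambda<\infty$ such that $nr_n^D\le\Lambda$ for infinitely many $n$. Consider only these $n$. Enlarging the radius cannot increase $Y_n$, so we may take $r=(\Lambda/n)^{1/D}$. Fix a small $\eta>0$, and let $n$ be so large that $r\le\eta$.

Suppose $Y_n\le c^\star+\eta$. Cut the returned chain into blocks of consecutive transitions with total length in $[\eta,2\eta]$, the last block possibly being shorter. There are at least $\|x_\fin-x_\ini\|/(2\eta)$ blocks. The \emph{defect} of a block is its length minus the distance between its first and last means.

Replace each block by one transition. The new chain has violation at most $C\eta$ by Lemma~\ref{l:nu}(a), and its information cost is no larger. By Lemma~\ref{l:repair}, the defects sum to at most $C\eta$. By Lemma~\ref{l:range}, $\sum_k\|H_k\|\le C$ over the whole original chain. Averaging the quantity $\text{defect}/\eta+\sum\|H_k\|$ over the blocks, we find one, neither the first nor the last, with
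\[
\text{defect}\le C\eta^2,\qquad \sum\|H_k\|\le C\eta .
\]
Its vertices are distinct samples, and it has at least $K=\lceil\eta/r\rceil$ transitions.

Taking $v$ along the chord of this block, \eqref{e:perp} gives $\sum\|\xi_k^\perp\|\le C\eta^{3/2}$. The bound persists, with a larger $C$, when $v$ is replaced by the nearest point of a fixed finite $\sqrt\eta$-net of the unit sphere. Complete each of the $N_\eta$ net points to an orthonormal basis. Apply Lemma~\ref{l:count} to the first $K$ transitions of the block, with $d-1$ of the $\beta_i$ equal to $C\eta^{3/2}$ and the others equal to $C\eta$. This gives
\[
\mathbb P(Y_n\le c^\star+\eta)\le N_\eta\,n\big(Cnr^D\eta^{(d-1)/2}\big)^K=N_\eta\,n\big(C\Lambda\eta^{(d-1)/2}\big)^K .
\]
Since $d\ge2$, we can fix $\eta$ so that the last bracket is at most $1/2$. As $K\ge\eta(n/\Lambda)^{1/D}$, these probabilities are summable. Hence $\limsup_nY_n\ge c^\star+\eta$ almost surely.
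\end{proof}

\subsection{Construction of the corridor}
Let $W\succ0$, and choose coordinates in which $W=\diag(\omega_1,\dots,\omega_d)$. For a small $L\in(0,1)$, put $p_0=4\rho$, $p_1=p_0+\omega_dL/2$ and $B=1+\sqrt{\chi^2R}$. The instance is
\begin{gather*}
\Xf=(-B,B)^{d-1}\times\big(-\sqrt{\chi^2p_1},\sqrt{\chi^2p_1}\big),\\
b_\ini=(0,p_0I),\qquad b_\fin=\big((L,0,\dots,0),p_0I\big).
\end{gather*}
Assumption~\ref{as}(i) holds, and every collision-free belief has $P_{dd}\le p_1$. Define
\begin{gather*}
P^\circ(t)=\diag\big(p_0+t\omega_1,\dots,p_0+t\omega_{d-1},\ \min\{p_0+t\omega_d,p_1\}\big),\\
c^\circ=L+\frac\alpha2\int_0^L\Tr\big(WP^\circ(t)^{-1}\big)\,dt .
\end{gather*}
Fix $L$ so small that
\begin{equation}\label{e:L}
L\Tr W\le\min\{p_0/4,\ R-4\rho d\},\qquad e^{2(c^\circ+L)/\alpha}\le2 .
\end{equation}

Let $\gamma^\circ$, parametrized by length, equal $((t,0,\dots,0),P^\circ(t))$ for $t<L$ and $b_\fin$ for $t=L$. This path travels the first half of the corridor without sensing and senses continuously in the second half. It is feasible and lossless, and it satisfies the covariance bounds of Assumption~\ref{as}(ii).

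For any partition of $\gamma^\circ$, all transitions are lossless. Since $P_\ini=P_\fin$, the values of $J$ sum to
\[
\sum_k(\ld\hat P_k-\ld P_{k-1})=\sum_k\int_{t_{k-1}}^{t_k}\Tr\Big(W\big(P^\circ(t_{k-1})+(t-t_{k-1})W\big)^{-1}\Big)dt .
\]
The inverted matrix is at least $P^\circ(t)$. Hence $c^\star\le c(\gamma^\circ)\le c^\circ$.

\begin{lemma}\label{l:cor}
We have $c^\star=c^\circ$, so the corridor satisfies Assumption~\ref{as} for both planners. Consider a collision-free chain from $b_\ini$ to $b_\fin$ of cost at most $c^\star+\eta$, where $0<\eta\le L$. Let $t_k$ be the distance travelled up to its $k$th vertex, and take $\perp$ relative to the first axis. Then
\begin{gather}
\sum_k\|\xi_k^\perp\|\le C\sqrt\eta,\qquad\sum_k\Tr F_k\le C\eta,\label{e:c1}\\
\sum_{t_k\le L/3}\Tr S_k\le C\eta,\qquad\sum_{t_k\le5L/6}(S_k)_{ii}\le C\eta\quad(i<d),\label{e:c2}\\
\sum_k\operatorname{length}\big([t_{k-1},t_k]\cap[L/2,L]\big)^2\le C\eta .\label{e:c3}
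\end{gather}
\end{lemma}
\begin{proof}
Let $\Gamma$ be a collision-free chain from $b_\ini$ to $b_\fin$ with $K$ transitions and cost at most $c^\circ+L$. By Lemma~\ref{l:range} and \eqref{e:L}, all $P_k\preceq2p_0I$. Put $f=\sum_k\Tr F_k$, $S(t)=\sum_{t_k\le t}S_k$ and $F(t)=\sum_{t_k\le t}F_k$. For $t_{k-1}\le t<t_k$, the swept covariance is
\[
P(t)=P_{k-1}+(t-t_{k-1})W=p_0I+tW-S(t)+F(t).
\]
Using $P_0=P_K$, $t_K\ge L$ and the concavity of $\ld$,
\begin{align*}
\sum_kJ(\hat P_k,P_k)&=\sum_k(\ld\hat P_k-\ld P_{k-1})+\sum_k(\ld P_k-\ld Q_k)\\
&\ge\int_0^L\Tr\big(WP(t)^{-1}\big)dt+\frac f{2p_0}.
\end{align*}

Let $\phi_i(t)=P^\circ_{ii}(t)-P_{ii}(t)+f$ for $0\le t<L$. If $i<d$ or $t\le L/2$, then $\phi_i(t)\ge S_{ii}(t)\ge0$. If $t>L/2$ and $t_{k-1}\le t<t_k$, then $(\hat P_k)_{dd}\le p_1$ gives $\phi_d(t)\ge\omega_d(t_k-t)\ge0$. Moreover,
\[
(P^{-1})_{ii}\ge\frac1{P_{ii}}\ge\frac1{P^\circ_{ii}}+\frac{\phi_i-f}{(P^\circ_{ii})^2}.
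\]
Multiply by $\omega_i$, sum over $i$ and integrate. The terms containing $-f$ contribute at least $-fL\Tr W/p_0^2\ge-f/(4p_0)$. Therefore
\begin{equation}\label{e:cal}
c(\Gamma)-c^\circ\ge(t_K-L)+\frac1C\Big(f+\sum_i\int_0^L\phi_i(t)\,dt\Big).
\end{equation}
All terms on the right are nonnegative. So no collision-free chain costs less than $c^\circ$, and $c^\star=c^\circ$ by Lemma~\ref{l:repair}.

Now let the left side of \eqref{e:cal} be at most $\eta$. Then \eqref{e:c1} follows from \eqref{e:cal} and \eqref{e:perp}. Since $S_{ii}(t)$ is nondecreasing, integrating $\phi_i$ over $[L/3,L/2]$ and over $[5L/6,L]$ gives \eqref{e:c2}. Integrating $\phi_d$ over $[L/2,L]$ gives \eqref{e:c3}.
\end{proof}

\subsection{Sharpness of the rate}
The first half of the corridor accounts for the term $(nr^D)^{-1/\kappa}$, and the second half for the term $n^{-1/(2\kappa)}$.

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
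Write $r=r_n$ and $\eta=\vartheta\min\{1,\eps_n(r)\}$, where $\vartheta\in(0,L]$ is a small constant. Let $n$ be large and suppose $Y_n\le c^\star+\eta$. Lemma~\ref{l:cor} applies to the returned chain. Its vertices with $0<t_k<L$ are distinct samples. In Lemma~\ref{l:count} we may use $\beta_i=C$ for the first coordinate of $\xi$, and $\beta_i=C\sqrt\eta$ for the other $d-1$ coordinates.

\emph{Case 1: $r\le n^{-1/(2D)}$.} The vertices with $0<t_k\le L/3$ are joined by at least $K=\lceil L/(4r)\rceil$ consecutive transitions. By \eqref{e:c1} and \eqref{e:c2}, these satisfy $\sum\|H_k\|\le C\eta$. So we use $\beta_i=C\eta$ for all $d(d+1)/2$ entries of $H$, and obtain
\[
\mathbb P(Y_n\le c^\star+\eta)\le n\big(Cnr^D\eta^\kappa\big)^K\le n(C\vartheta^\kappa)^K .
\]

\emph{Case 2: $r>n^{-1/(2D)}$.} Here $\eta=\vartheta n^{-1/(2\kappa)}$. By \eqref{e:c3} and the Cauchy--Schwarz inequality, the points $t_k$ cut $(L/2,5L/6)$ into at least $(L/3)^2/(C\eta)$ pieces. With a larger constant, the vertices in this range are thus joined by at least $K=\lceil1/(C\eta)\rceil$ consecutive transitions. Since $S_k\succeq0$, sums over these transitions satisfy
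\[
\sum_k|(H_k)_{ij}|\le\Big(\sum_k(S_k)_{ii}\Big)^{1/2}\Big(\sum_k(S_k)_{jj}\Big)^{1/2}+\sum_k\Tr F_k .
\]
By \eqref{e:c1}, \eqref{e:c2} and Lemma~\ref{l:range}, the right side is at most $C\eta$ for the $d(d-1)/2$ entries with $i\le j<d$. It is at most $C\sqrt\eta$ for the $d-1$ entries with $i<j=d$, and at most $C$ for $i=j=d$. Since $D+d(d-1)/2+(d-1)=2\kappa$, Lemma~\ref{l:count} gives
\[
\mathbb P(Y_n\le c^\star+\eta)\le n\big(Cn\eta^{2\kappa}\big)^K=n(C\vartheta^{2\kappa})^K .
\]

Fix $\vartheta$ so that both brackets are at most $1/2$. In both cases $K\ge n^{1/(2D)}/C$, so the probabilities are summable. The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Conclusion and Future Work}\label{s:con}
For $d\ge2$ and under Assumption~\ref{as}, IG-PRM* and Lossless IG-PRM* are asymptotically optimal exactly when $nr_n^D\to\infty$. For nonsingular noise, their worst-case excess cost then has order $\eps_n(r_n)$. Restricting the roadmap to lossless edges costs nothing in either respect. A worst-case rate better than $n^{-1/(d^2+2d-1)}$ requires different vertices, for example from a nonuniform sampler or from optimizing the covariances. The rates of such planners, and the incremental IG-RRT* of \citet{pedram}, are not treated here.

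\appendix
\section{Proof of Lemma~\ref{l:J}}
(a) By the Courant--Fischer theorem, the $\sigma_i$ are the min--max values of $v^\top Av/v^\top Bv$. This gives the monotonicity. The two matrix inequalities follow from $\sigma_i\le e^{J(A,B)}$ and $1/\min\{\sigma_i,1\}\le1/\sigma_i+1$.

(b) Let $Q=A\wedge B$. The matrix $Q\wedge B'$ is below both $A$ and $B'$. Hence
\[
J(A,B')\le\ld A-\ld(Q\wedge B')=J(A,B)+J(Q,B')\le J(A,B)+J(B,B').
\]

(c) For $S\succeq0$ we have $v^\top(A+S)v/v^\top(B+S)v\le\max\{1,v^\top Av/v^\top Bv\}$. So $J(A+S,B+S)\le J(A,B)$. Together with (b), this gives
\[
J(A+\tau_kW,P_k)\le J(A,P_{k-1})+J(P_{k-1}+\tau_kW,P_k).
\]
The claim follows by induction on $k$, with $A=P_0+\sum_{i<k}\tau_iW$.\qed

\section{Proof of Lemma~\ref{l:range}}
By Lemma~\ref{l:J}(a) and (c), both $J(P_\ini,P_k)$ and $J(P_k,P_\fin)$ are at most $2\bar c/\alpha$. The bounds on $P_k$ follow from Lemma~\ref{l:J}(a).

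Let $\bar c\le c^\star+1$. Then $\hat P_k\preceq CI$, and the concavity of $\ld$ gives
\[
J(\hat P_k,P_k)=\ld\hat P_k-\ld Q_k\ge\Tr(\hat P_k^{-1}S_k)\ge\Tr S_k/C .
\]
So $\sum_k\Tr S_k\le C$. The identity $\sum_kF_k=P_\fin-P_\ini-\sum_k\tau_kW+\sum_kS_k$ then bounds $\sum_k\Tr F_k$.\qed

\section{Proof of Lemma~\ref{l:nu}}
Put $f_o(x,P)=(x-o)^\top P^{-1}(x-o)$. This is nonincreasing in $P$, so $\nu$ is nondecreasing. On $\mathcal K$, only points $o$ within distance $c^\star+2+\sqrt{\chi^2\bar p}$ of $x_\ini$ can have $f_o<\chi^2$. For these points, the first and second derivatives of $f_o$ are bounded on $\mathcal K$, uniformly in $o$. Thus each function $\chi^2-f_o$ satisfies (a) and (b). Both properties are preserved under positive parts and suprema.

For (c), let $\eta\le\chi^2/2$ be so small that $u=2\bar p\eta/\chi^2<\underline p$. Then $0\prec P-uI\preceq(1-u/\bar p)P$. Hence, for every $o\in\Xo$,
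\[
f_o(x,P-uI)\ge(1+u/\bar p)(\chi^2-\eta)\ge\chi^2 .
\]
This proves (c).\qed

\section{Proof of Lemma~\ref{l:repair}}
First suppose that $c(\Gamma)\le c^\star+1$ and that $\nu(\Gamma)$ is below a small constant. Subtract $uI$ from every covariance of $\Gamma$, with $u=C\nu(\Gamma)$. By Lemma~\ref{l:nu}(c), all transitions become collision-free. Restore the end points by adding the zero-length transitions
\[
b_\ini\to(x_\ini,P_\ini-uI),\qquad (x_\fin,P_\fin-uI)\to b_\fin .
\]
They are collision-free because $b_\ini$ and $b_\fin$ are. They cost at most $Cu$ and $0$, respectively.

In the other transitions, $J(A,B)$ becomes $J(A-uI,B-uI)$. The numbers $\sigma_i-1$ are the min--max values of $v^\top(A-B)v/v^\top Bv$. The shift leaves the numerator unchanged and divides the denominator by a factor between $1$ and $1+Cu$. So it multiplies each $(\sigma_i-1)^+$ by at most $1+Cu$. Since $\log(1+ts)\le t\log(1+s)$ for $t\ge1$ and $s\ge0$, it multiplies $J$ by at most $1+Cu$.

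We have obtained a collision-free chain of cost at most $c(\Gamma)+C\nu(\Gamma)$, and this cost is at least $c^\star$. If $c(\Gamma)>c^\star+1$ or $\nu(\Gamma)$ is not small, the asserted inequality holds trivially once $C$ is large.

For the second claim, take a feasible path $\gamma$ of cost at most $c^\star+1$ and sample it at spacing at most $\tau$ in travel length. The resulting chain has cost at most $c(\gamma)$, and violation at most $C\tau$ by Lemma~\ref{l:nu}(a). Apply the construction above, and let $\tau\to0$ and $c(\gamma)\to c^\star$.\qed

\end{document}
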